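\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\KL{{\rm KL}}
\def\Tr{{\rm Tr}}
\def\Cost{{\rm Cost}}
\def\normal{{\sf N}}
\def\sT{{\sf T}}
\def\de{{\rm d}}
\def\eps{\varepsilon}
\def\cB{\mathcal B}
\def\cP{\mathcal P}
\def\cX{\mathcal X}

\title{Local Denoisers, Global Latents, and Power-Law Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion sampler whose denoiser sees a finite window can miss long-range correlations. For a Gaussian with one dominant mode, Montanari repaired this by adding one global linear observation. We determine how far such a change of observation process can go for shift-invariant Gaussians with power-law spectrum $|q|^{-2s}$, on a $d$-dimensional torus with $n$ sites and dyadic side.

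We allow any sequence of linear observations of radius $r$ with independent Gaussian noise, any transition kernels with window $r$, and any global side channel. The observations must determine the sample to a small fixed relative accuracy in every direction. The cost of a scheme is the Kullback-Leibler loss between the true and simulated paths, plus the information in the side channel. We prove three facts.
$(i)$~Outside an explicit list of cases with integer $s$, the cost is at least $cn/r^d$, for $r$ up to a constant fraction of the side. This covers the Gaussian free field with one or three color channels in every dimension $d\ge2$.
$(ii)$~The order $n/r^d$ is attained.
$(iii)$~No case can be removed from the list: in each of them the cost is $O(1+nr^{-J})$ for every $J$.
\end{abstract}

\section{Introduction}

\subsection{Sampling with a finite window}

We want to draw an image $x\sim\mu$ by stochastic localization. In the formulation of \cite{Mon23}, one chooses an observation process that gradually reveals $x$, and simulates it with approximate transition kernels. If $P$ and $\hat P$ are the laws of the true and simulated paths, the kernels are trained to minimize
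\begin{align}\label{eq:loss}
D=\KL(P\|\hat P)\,.
\end{align}
A convolutional network restricts each kernel to a window of some radius $r$.

Section 7 of \cite{Mon23} studies this restriction for $\mu=\normal(0,I+\alpha\mathbf 1\mathbf 1^{\sT})$. With the isotropic process, the best linear convolutional denoiser of fixed window generates the wrong law. If the process also observes the average of $x$, a denoiser that reads one pixel and this extra channel generates the right one.

That example has a single long-range mode. Natural images have correlations at all scales, with a spectrum close to $|q|^{-2}$ \cite{RB94}. For such targets one could try other filters, other noise schedules, a different order for the pixels, or a learned nonlinear latent. We prove a sharp limit on what all of these can achieve together.

\subsection{Power-law Gaussians}

Let $L$ be a power of two, $\Lambda=(\Z/L\Z)^d$, $n=L^d$, and $\Lambda^*=(2\pi/L)\Z^d\cap(-\pi,\pi]^d$. The nonnegative lattice Laplacian $\Delta$ has symbol $\lambda(q)=\sum_{j\le d}4\sin^2(q_j/2)$. Fix a real $s>0$ and a number of channels $p\ge1$. Our target is $\mu=\normal(0,\Sigma)$ on $\R^{\Lambda\times[p]}$, where $\Sigma$ is the convolution with symbol $f(q)I_p$ and
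\begin{align}\label{eq:target}
f(q)=\lambda(q)^{-s}\quad(q\ne0)\,,\qquad f(0)=L^{2s}\,.
\end{align}
For $s=1$ this is the Gaussian free field, with a regularized zero mode.

Let $p_d=2^{\#\{1\le j<d\,:\ j\equiv0,1,2,4\bmod8\}}$, so that $p_1,p_2,\ldots=1,2,4,4,8,8,8,8,16,\ldots$ We call $(d,p,s)$ \emph{exceptional} if
\begin{align}\label{eq:exc}
s\text{ is an even integer},\qquad\text{or}\qquad s\text{ is an odd integer and }p_d\text{ divides }p\,.
\end{align}
Our main result, Theorem \ref{thm:main}, concerns accurate schemes whose local observations are linear. In every non-exceptional case, they must pay a constant number of nats for each window that fits in the image, either as loss or as global information. Such a scheme cannot combine a small loss with a short latent unless its window is comparable to the image.

\subsection{The mechanism in a special case}

Here is an informal account for $s=p=1$. If the loss is small, the prediction errors of the sampler are nearly independent. In the absence of latents, each optimal error is a local linear functional of $x$ and the noise, and from far away it looks like a dipole. Accuracy forces most regions to contain dipoles. Two dipoles $a,a'$ at displacement $v$ have covariance proportional to
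\[
|v|^{-d}\,\langle a,(I-d\,ee^{\sT})a'\rangle\,,\qquad e=v/|v|\,,
\]
and for $d\ge2$ this cannot vanish in all directions $e$. Thus a positive fraction of the windows contribute to the loss.

Two difficulties stand between this picture and a proof. Conditioning on an arbitrary latent destroys Gaussianity, and the example above shows that a short latent can remove a large loss. Also, the scheme need not be shift-invariant, so the dipoles may vary arbitrarily from place to place.

Section \ref{sec:lit} reviews earlier work. Section \ref{sec:general} states the theorem and Section \ref{sec:examples} applies it. Sections \ref{sec:latents} and \ref{sec:window} deal with the two difficulties in turn, and Section \ref{sec:constr} gives the matching constructions. Three analytic lemmas are proved in the appendix.

\section{Literature overview}\label{sec:lit}

The closest results are the two propositions in \cite[Section 7]{Mon23} described above. Later work on locality includes the following.
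\begin{itemize}
\item Local denoisers were proposed as a model of convolutional diffusions in \cite{KG24}. Their error along a given noising path is related to conditional mutual information in \cite{HLZG25,LOZ26}. A loss of locality along a discrete diffusion path for an Ising model is proved in \cite{Asa26}.
\item For the Gaussian free field under isotropic noise, \cite[Appendix C]{DBCG26} finds that a truncated score misses the critical behavior, even when its total error is controlled.
\item Finite-window masked diffusions are studied in \cite{HLM26}. For a class of models on sparse random graphs, decay of a point-to-set correlation decides whether the loss per site vanishes.
\item The need for shared randomness in local generators of constrained patterns is studied in \cite{NA26}.
\item On the positive side, conditioning on coarse scales makes local models effective for images \cite{GCDM22,KGMS23}. Coarse-to-fine autoregression is accurate for elliptic Gaussian fields \cite{SKO21}, using conditioning sets that are small but span long distances.
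\end{itemize}
The results on diffusion loss above concern a specified noising process. To our knowledge, a sharp bound that is uniform over local linear observation processes and arbitrary latents is new.

Several ingredients are classical. The difficulty of writing a planar field as a finite one-sided autoregression goes back to Whittle \cite{Whi54}. The numbers $p_d$ come from the Hurwitz-Radon theorem \cite{Rad22} and its topological counterpart \cite{Ada62}. Whitening by a Dirac operator is a standard idea, and our quasi-local version is in the spirit of \cite{Neu98}. Splitting a field into a long-range part and a remainder is standard in renormalization, see e.g.\ \cite{BGM04}. We also use Gaussian subadditivity of entropy \cite{CC09}. Our main contribution is the quantitative lower bound.

\section{General local sampling schemes}\label{sec:general}

\begin{definition}\label{def:scheme}
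Let $x\sim\mu$, and let $g=(g_1,\dots,g_N)$ be an independent standard Gaussian vector. An \emph{$r$-local scheme} consists of an observation process and a sampler.
\begin{enumerate}
\item[$(i)$] At step $k\le N$, a \emph{global observation} $z_k$, with values in a standard Borel space, is drawn from an arbitrary kernel given $(x,y_{<k},z_{<k})$. It is followed by a \emph{local observation}
\[
y_k=\langle a_k,x\rangle+\sigma_kg_k\,.
\]
Here $\sigma_k\ge0$, and $a_k$ is supported within $\ell^\infty$ distance $r$ of a site $v_k$. The triple $(v_k,a_k,\sigma_k)$ is an arbitrary measurable function of $z_{\le k}$.
\item[$(ii)$] The sampler draws $z_k$ from an arbitrary kernel given $(y_{<k},z_{<k})$. It draws $y_k$ from a kernel $\hat P_k$ that depends only on $z_{\le k}$ and on the $y_j$ with $j<k$ and $|v_j-v_k|_\infty\le r$.
\end{enumerate}
Write $Y=(y_k)$, $Z=(z_k)$ and $\hat x=\E[x|Y,Z]$. The scheme is \emph{$\eps$-accurate} if
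\[
\E\big[(x-\hat x)(x-\hat x)^{\sT}\big]\preceq\eps\Sigma\,.
\]
Its \emph{loss} $D$ is \eqref{eq:loss} for the path $(Y,Z)$. Its \emph{global information} is $K=I(Z;(x,g))$.
\end{definition}

\begin{remark}[What is unrestricted]
There is no bound on the number of steps, and no regularity or symmetry is asked of the kernels. They may be nonlinear and may read the whole history of their window. The final decoding $\hat x$ may be global. If $Z$ is generated from $x$ alone, then $K=I(Z;x)$.
\end{remark}

\begin{remark}[Accuracy]
An observation process that determines $x$ in the limit becomes $\eps$-accurate after finitely many steps, by martingale convergence.
\end{remark}

Let $\Cost(r)$ be the infimum of $D+K$ over all $\eps$-accurate $r$-local schemes.

\begin{theorem}\label{thm:main}
Fix $d,p\ge1$, $s>0$ and $0<\eps\le1/(10p)$. Let $\mu$ be given by \eqref{eq:target}, with $L$ a power of two.
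\begin{enumerate}
\item[$(a)$] If $(d,p,s)$ is not exceptional, there are $c,C>0$ depending only on $(d,p,s)$ such that
\[
c\,\frac n{r^d}\le\Cost(r)\le C\,\frac n{r^d}\qquad\text{for all }1\le r\le cL\,.
\]
The upper bound is achieved with $D=0$ and $\hat x=x$.
\item[$(b)$] If $(d,p,s)$ is exceptional, then for every $J>0$ there is $C=C(d,p,s,\eps,J)$ such that $\Cost(r)\le C(1+nr^{-J})$ for all $1\le r\le L/4$.
\end{enumerate}
\end{theorem}

For comparison, the target $\normal(0,I+\alpha\mathbf 1\mathbf 1^{\sT})$ has cost at most $\frac12\log(1+n\alpha)$ at every window size. It suffices to reveal the summand shared by all the pixels, and then the pixels themselves.

\section{Examples of schemes}\label{sec:examples}

In this section $(d,p,s)$ is not exceptional and $r\le cL$.

\subsection{Gaussian processes}

Consider $\de Y_t=A(t)x\,\de t+\de B_t$, where $B$ is a Brownian motion, the rows of $A(t)$ have radius $r$, and $A(t)$ is constant on the intervals of a time mesh. This includes the isotropic process, pixel-dependent noise schedules, and filter banks with any number of channels. The normalized increments are local observations. An Euler sampler whose denoiser has window $r$ satisfies condition $(ii)$. Once the process is $\eps$-accurate, its loss is therefore at least $cn/r^d$, however fine the mesh.

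\subsection{Erasure and information percolation}

Taking $\sigma_k=0$ covers the processes that reveal pixels, or differences along edges, one at a time. When pixels are revealed in a fixed order, the path is the sample. Hence the output law $\hat\mu$ of any window-$r$ autoregressive model, in any order, satisfies
\[
\KL(\mu\|\hat\mu)\ge cn/r^d\,.
\]
A random order independent of $x$ can be placed in $z_1$ with $K=0$, so the bound on $D$ also holds for masked diffusions.

\subsection{Global channels}

Add to any of these schemes $m$ fixed global linear observations, with independent Gaussian noises and signal-to-noise ratios polynomial in $n$. Then $K=O(m\log n)$. Reducing the loss below $cn/(2r^d)$ requires $m=\Omega(n/(r^d\log n))$.

Global pooling is covered as well. If the $z_k$ are functions of the past path that take $m$ bits in total, then $K\le m\log2$.

\section{The role of the latents: Reduction to a Gaussian problem}\label{sec:latents}

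In this section and the next, $c$ and $C$ depend only on $(d,p,s)$. Put $\bar s=\lceil s\rceil$. Enlarging $r$ by a bounded factor, we assume that $r\ge4\bar s$ is a power of two. We also assume $D+K<\infty$.

Let $M$ and $\ell$ be powers of two, chosen later, with $16Mr\le\ell\le L$. The dyadic cubes of side $r$ are called \emph{blocks} and denoted by $b,b'$. Those of side $Mr$ are called \emph{boxes} and denoted by $B$. For a cube $Q$, we write $jQ$ for the concentric cube with $j$ times its side.

\subsection{Removing the longest wavelengths}

Fix a smooth radial $\psi:\R^d\to[0,1]$ that equals $1$ on $|q|\le1$ and $0$ on $|q|\ge2$. Define
\begin{align}\label{eq:h}
h_\ell(q)=\big(\lambda(q)+\ell^{-2}\psi(\ell q)\big)^s\asymp(|q|+1/\ell)^{2s}\,.
\end{align}
Since $h_\ell f\ge1$, we can write $x=x^\circ+x'$ with independent centered Gaussian summands, where $x'$ has covariance $\Sigma'$ with symbol $h_\ell^{-1}I_p$. The field $x^\circ$ contains only frequencies $|q|<2/\ell$, and
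\begin{align}\label{eq:K0}
I(x^\circ;x)=\frac p2\sum_{q\in\Lambda^*}\log(h_\ell f)(q)
\le C\log\frac L\ell+C\sum_{0<|q|<2/\ell}\log\frac{C}{\ell|q|}\le C\frac n{\ell^d}\,.
\end{align}
Let $H$ be the space $\R^{\Lambda\times[p]}$ with the norm $\|u\|_H^2=\langle u,(\Sigma')^{-1}u\rangle$.

The point of removing $x^\circ$ is that information about $x'$ cannot be useful in many places at once.

\begin{lemma}\label{lem:BL}
Fix sites $v_1,\dots,v_N$, and let $\gamma$ be the law of $\omega=(x',g)$. For a cube $Q$, let $\omega_Q$ consist of $x'$ on $5Q$ and the $g_k$ with $v_k\in3Q$. If $Q$ ranges over the blocks, or over the boxes, then every law $\nu$ of $\omega$ satisfies
\[
\sum_Q\KL(\nu_{\omega_Q}\|\gamma_{\omega_Q})\le C(\ell/r)^{2s}\,\KL(\nu\|\gamma)\,.
\]
\end{lemma}

\subsection{Local innovations}

\begin{definition}
A \emph{local system} consists of linear maps $W_b:\R^{\Lambda\times[p]}\to\R^{n_b}$, stacked into a matrix $W$, and a symmetric block matrix $\Gamma$. We require that $W_bu$ depend only on $u|_{5b}$, and that
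\begin{align}\label{eq:system}
\Gamma_{bb}=I\,,\qquad W\Sigma'W^{\sT}\preceq\Gamma\,,\qquad
\Gamma_{bb'}=W_b\Sigma'W_{b'}^{\sT}\ \text{ if }3b\cap3b'=\emptyset\,.
\end{align}
We write $W_Q$, $\Gamma_Q$ for the restrictions to the blocks contained in $Q$.
\end{definition}

We measure the distance of $\Gamma$ from the identity by
\[
\Psi(\Gamma)=\sum_i\log\frac{1+\tau_i}{2\sqrt{\tau_i}}\,,
\]
where the $\tau_i$ are its eigenvalues. We measure the response of the system at frequency $q\neq0$ by
\[
\mathcal R(q)=\lambda(q)^{-s}\,\|We_q\|_F^2\,,\qquad e_q(v)=n^{-1/2}e^{iq\cdot v}I_p\,.
\]
Linear maps are extended to complex vectors when needed.

\begin{proposition}\label{prop:reduction}
Every $\eps$-accurate $r$-local scheme with $\eps\le1/(10p)$ gives rise to a random local system $(W,\Gamma)$ and random variables $\mathfrak D,\kappa\ge0$ such that
\begin{align}
&\E\mathfrak D\le D+K+Cn/\ell^d\,,\qquad\E\kappa\le K\,,\label{eq:red1}\\
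&\Psi(\Gamma)+\sum_B\Psi(\Gamma_B)\le2\mathfrak D+C(\ell/r)^{2s}\kappa\,.\label{eq:red2}
\end{align}
Further, let $\cB=-\cB\subseteq\Lambda^*$ be a set of frequencies with $|q|\ge2/\ell$. With probability at least $1/2$,
\begin{align}\label{eq:red3}
\sum_{q\in\cB}\mathcal R(q)\ge\big(p-\tfrac25\big)|\cB|-C\big(\kappa+\Psi(\Gamma)\big)\,.
\end{align}
\end{proposition}

\begin{proof}
\emph{Conditioning on the latents.} Let ${\sf Q}_Z=\prod_k\hat P_k$ be the law of $Y$ obtained by running the local kernels with $Z$ frozen. The chain rule, in time order, gives
\[
\E\,\KL(P_{Y|Z}\|{\sf Q}_Z)=\sum_k\E\,\KL(P_{y_k|y_{<k},z_{\le k}}\|\hat P_k)+\sum_kI(z_k;y_{<k}|z_{<k})\le D+K\,.
\]
For the second sum we used that $y_{<k}$ is a function of $(x,g,z_{<k})$.

We realize $x^\circ$ so that it is conditionally independent of $(g,Z)$ given $x$. Let $\nu$ be the law of $\omega=(x',g)$ given $(Z,x^\circ)$, and set
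\[
\kappa=\KL(\nu\|\gamma)\,,\qquad\mathfrak D=\KL(P_{Y|Z,x^\circ}\|{\sf Q}_Z)\,.
\]
Conditioning on $x^\circ$ increases the expected divergence by $I(x^\circ;Y|Z)\le I(x^\circ;x)$. Also $\E\kappa=I(\omega;Z|x^\circ)\le I((\omega,x^\circ);Z)=K$. With \eqref{eq:K0}, this proves \eqref{eq:red1}.

Now fix $(Z,x^\circ)$ with $\mathfrak D,\kappa<\infty$. The triples $(v_k,a_k,\sigma_k)$ become deterministic, and $Y$ is an affine function of $\omega$. We compare its true law $\nu_Y$ with the Gaussian law $\gamma_Y$.

\emph{Replacing the kernels.} For a block $b$, put $y^b_{<k}=(y_j:j<k,\ v_j\in3b)$. If $v_k\in b$, then $\hat P_k$ depends only on $y^b_{<k}$, and the $k$-th term in the chain rule for $\mathfrak D$ is at least $I_\nu(y_k;y_{<k}|y^b_{<k})$. Let ${\sf Q}'$ be the law that uses the Gaussian kernels $\gamma(\de y_k|y^b_{<k})$ instead. Then
\[
\KL(\nu_Y\|{\sf Q}')=\sum_b\sum_{k:\,v_k\in b}\Big\{I_\nu(y_k;y_{<k}|y^b_{<k})+\E_\nu\KL\big(\nu_{y_k|y^b_{<k}}\|\gamma_{y_k|y^b_{<k}}\big)\Big\}\,.
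\]
For fixed $b$, the last terms are some of the terms in the chain rule for the divergence between the laws of $(y_j:v_j\in3b)$ under $\nu$ and $\gamma$. This vector is a function of $\omega_b$. Lemma \ref{lem:BL} therefore gives
\begin{align}\label{eq:Qprime}
\KL(\nu_Y\|{\sf Q}')\le\mathfrak D+C(\ell/r)^{2s}\kappa\,.
\end{align}

\emph{The local system.} For $v_k\in b$, let $\xi_k$ be $y_k-\E_\gamma[y_k|y^b_{<k}]$, scaled to unit variance under $\gamma$. We omit it if the variance is zero. Grouping by blocks, write $\xi=Wx'+Vg$, and let $\Gamma$ be the covariance of $\xi$ under $\gamma$.

If $j<k$ and $v_j,v_k\in b$, then $\xi_j$ is a function of $y^b_{<k}$. Hence $\Gamma_{bb}=I$. Since $\xi_b$ depends only on $\omega_b$, the other requirements of a local system hold too. By induction on $k$, the vectors $\xi$ and $Y$ determine each other $\gamma$-almost surely.

Under ${\sf Q}'$, the vector $\xi$ is standard Gaussian. If $\phi_0,\phi_1$ are the densities of $\normal(0,I)$ and $\normal(0,\Gamma)$, Jensen's inequality gives
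\[
\Psi(\Gamma)=-2\log\int\sqrt{\phi_0\phi_1}\le\KL(\nu_\xi\|\normal(0,I))+\KL(\nu_\xi\|\normal(0,\Gamma))\,.
\]
The first term is bounded by \eqref{eq:Qprime} and the second by $\kappa$. (Since both are finite, $\Gamma$ is indeed nonsingular.) Apply the same inequality in each box. The first terms sum to at most $\KL(\nu_\xi\|\normal(0,I))$, because the reference measure is a product. The second terms are summed by Lemma \ref{lem:BL}. This proves \eqref{eq:red2}.

\emph{Accuracy.} Let $E$ be the projection on the frequencies in $\cB$, and put
\[
\zeta=E\Sigma^{-1/2}x=E(\Sigma')^{-1/2}x'\,,\qquad\hat\zeta=E\Sigma^{-1/2}\hat x\,.
\]
We have $\E\|\zeta-\hat\zeta\|^2\le\eps p|\cB|\le|\cB|/10$. Hence $\E_\nu\|\zeta-\hat\zeta\|^2\le|\cB|/5$ with probability at least $1/2$. We work on this event.

Let $\Omega={\rm Cov}_\gamma(\zeta|Y)\preceq I$. As $\hat\zeta$ is a function of $Y$, Gaussian integration gives $\E_\gamma e^{-\|\zeta-\hat\zeta\|^2/2}\le\det(I+\Omega)^{-1/2}$. By the Donsker-Varadhan inequality,
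\begin{align}\label{eq:Omega}
(\log2)\,\Tr\,\Omega\le\log\det(I+\Omega)\le2\kappa+|\cB|/5\,.
\end{align}
Write $\xi=U\tilde\omega$ with $\tilde\omega=((\Sigma')^{-1/2}x',g)$, so that $UU^{\sT}=\Gamma$. Extend $E$ by zero to the noise coordinates, and let $\Pi$ project on the row space of $U$. Then
\[
\Tr(E\Pi)=p|\cB|-\Tr\,\Omega\,,\qquad\Tr(EU^{\sT}U)=\sum_{q\in\cB}\mathcal R(q)\,.
\]
At most $C\Psi(\Gamma)$ eigenvalues of $\Gamma$ lie below $1-1/(10p)$. Therefore
\[
\Tr(EU^{\sT}U)\ge\big(1-\tfrac1{10p}\big)\Tr(E\Pi)-C\Psi(\Gamma)\,.
\]
Since $1/10+1/(5\log2)<2/5$, Eq.~\eqref{eq:red3} follows from \eqref{eq:Omega}.
\end{proof}

\section{The role of the window: Correlated innovations}\label{sec:window}

We next show that a local system which is nearly white misses part of the field at wavelengths somewhat larger than $r$.

\begin{proposition}\label{prop:main}
Assume that $(d,p,s)$ is not exceptional. There are $\theta,c_1\in(0,1)$, a power of two $M$, and $C_1<\infty$, depending only on $(d,p,s)$, with the following property. If $C_1r\le\ell\le L$ and a local system satisfies $\sum_B\Psi(\Gamma_B)\le c_1n/r^d$, then
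\[
\mathcal R(q)\le p-\tfrac12\qquad\text{for all }q\in\Lambda^*\text{ with }\theta\le r|q|\le2\theta\,.
\]
\end{proposition}

It matters that $\theta$ and $c_1$ do not depend on $\ell$.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}$(a)$]
Take $\cB=\{q\in\Lambda^*:\theta\le r|q|\le2\theta\}$. If $\ell/r$ is large enough, Proposition \ref{prop:reduction} applies to $\cB$, and $|\cB|\ge cn/r^d$.

On the event \eqref{eq:red3}, Proposition \ref{prop:main} shows that either $\sum_B\Psi(\Gamma_B)>c_1n/r^d$ or $C(\kappa+\Psi(\Gamma))\ge|\cB|/10$. In both cases \eqref{eq:red2} gives $\mathfrak D+C(\ell/r)^{2s}\kappa\ge c_2n/r^d$, with $c_2>0$ independent of $\ell$. Taking expectations,
\[
D+C(\ell/r)^{2s}K\ge\Big(\frac{c_2}2-C(r/\ell)^d\Big)\frac n{r^d}\,.
\]
We conclude by taking $\ell/r$ to be a large constant, which is possible when $r\le cL$.
\end{proof}

\subsection{Multipole expansion}

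Let $\nabla^\alpha$ denote iterated forward differences, and let $\nabla^j=(\nabla^\alpha)_{|\alpha|=j}$. The norm $\|\nabla^ju\|_{7Q}$ is the $\ell^2$ norm of those differences that involve only sites of $7Q$.

Let $Q$ be a dyadic cube of side $\rho\in[r,\ell/16]$. Choose a cutoff $\chi_Q$ that equals $1$ on $5Q$, is supported in $6Q$, and satisfies $|\nabla^j\chi_Q|\le C\rho^{-j}$ for $j\le\bar s$. Suppose $\Gamma_Q\preceq2I$. Then \eqref{eq:system} gives $\|W_Qu\|^2=\|W_Q(\chi_Qu)\|^2\le2\|\chi_Qu\|_H^2$. Since $h_\ell\le\rho^{-2s}(1+\rho^2\lambda)^{\bar s}$, the Leibniz rule yields
\begin{align}\label{eq:cutoff}
\|W_Qu\|\le C\rho^{-s}\sum_{j\le\bar s}\rho^j\|\nabla^ju\|_{7Q}\,.
\end{align}
This holds in particular for every block.

Let $\cP_Qu$ be the $\R^p$-valued polynomial of degree less than $\bar s$ such that $\nabla^\alpha(u-\cP_Qu)$ has mean zero in $7Q$ for all $|\alpha|<\bar s$. These conditions form an invertible triangular system. Iterating the Poincar\'e inequality on rectangles gives
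\begin{align}\label{eq:poincare}
\sum_{j\le\bar s}\rho^j\|\nabla^j(u-\cP_Qu)\|_{7Q}\le C\rho^{\bar s}\|\nabla^{\bar s}u\|_{7Q}\,.
\end{align}

Set $\tilde W_b=W_b(I-\cP_b)$. Let $\eta_b$ be the supremum of $r^s\|W_b\pi\|/\|\pi\|_{7b}$ over nonzero polynomials $\pi$ of degree less than $\bar s$. By \eqref{eq:cutoff} and \eqref{eq:poincare}, we have $\eta_b\le C$ and
\begin{align}
\tilde W_b&=r^{\bar s-s}J_b\nabla^{\bar s}\quad\text{with }\|J_b\|\le C\,,\label{eq:J}\\
\|(W_b-\tilde W_b)u\|&\le C\eta_br^{-s}\big(\|u\|_{7b}+r^{\bar s}\|\nabla^{\bar s}u\|_{7b}\big)\,,\label{eq:low}
\end{align}
where the linear map $J_b$ reads only differences inside $7b$.

The low moments $\eta_b$ are small on average. If $\Gamma_B\preceq2I$, then
\begin{align}\label{eq:eta}
M^{-d}\sum_{b\subseteq B}\eta_b^2\le CM^{-2(s-\bar s+1)}\,,\qquad\text{where }s-\bar s+1>0\,.
\end{align}
To see this, let $v_B,v_b$ be corners of $B,b$, and put $u_\alpha(v)=((v-v_B)/(Mr))^\alpha I_p$ for $|\alpha|<\bar s$. By \eqref{eq:cutoff}, $\|W_Bu_\alpha\|_F^2\le C(Mr)^{d-2s}$. Each monomial $((v-v_b)/r)^\alpha I_p$ of degree less than $\bar s$ is a combination of the $u_\beta$ with coefficients at most $CM^{\bar s-1}$. By equivalence of norms on polynomials,
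\[
\eta_b^2\le Cr^{2s-d}M^{2\bar s-2}\sum_\beta\|W_bu_\beta\|_F^2\,.
\]
Summing over $b\subseteq B$ gives \eqref{eq:eta}.

It remains to describe the moments of order $\bar s$. Let $\cX$ be the space of arrays $(X_\alpha)_{|\alpha|=\bar s}$ with entries in $\R^p$. Viewing $X\in\cX$ as a constant field, define
\[
T_bX=r^{-d/2}J_bX\,,\qquad\text{so that }\|T_b\|\le C\,.
\]
For a unit vector $e\in\R^d$, define $X_e:\R^p\to\cX$ by $X_ea=(e^\alpha a)_{|\alpha|=\bar s}$.

Let $q=|q|e$ with $\theta\le r|q|\le2\theta$, and let $\theta$ be small. On $7b$ we have
\[
\nabla^{\bar s}(e^{iq\cdot v}I_p)=(i|q|)^{\bar s}e^{iq\cdot v_b}\big(X_e+O(\theta)\big)\,.
\]
Write $\langle\,\cdot\,\rangle$ for the average over all blocks. Equations \eqref{eq:J} and \eqref{eq:low}, with Minkowski's inequality, give
\begin{align}\label{eq:response}
\mathcal R(q)^{1/2}\le(1+C\theta)\Big[C\theta^{-s}\langle\eta_b^2\rangle^{1/2}+(2\theta)^{\bar s-s}\big(\langle\|T_bX_e\|_F^2\rangle^{1/2}+C\theta\big)\Big]\,.
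\end{align}
For non-integer $s$, the factor $(2\theta)^{\bar s-s}$ will suffice. For integer $s$ we must use the interaction between distant blocks.

\subsection{Odd exponents}

Let $s$ be an odd integer. We use the following consequence of Adams' theorem:
\begin{quote}
\emph{If there is a continuous $F:S^{d-1}\to GL_p(\R)$ with $F(-e)=-F(e)$, then $p_d$ divides $p$.}
\end{quote}
Indeed, $F$ trivializes the sum of $p$ copies of the tautological line bundle $\mathcal L$ over $\R P^{d-1}$. By \cite[Theorem 7.4]{Ada62}, the class $[\mathcal L]-1$ has order $p_d$ in $\widetilde{KO}(\R P^{d-1})$.

Define $\mathsf M(q)=X_eX_e^{\sT}$ for $e=q/|q|$. This matrix function is even, homogeneous of degree zero, and smooth off the origin. Off the origin, its inverse Fourier transform is thus a smooth function $G$, which is even, symmetric, and homogeneous of degree $-d$.

\begin{lemma}\label{lem:kernel}
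Let $G_\ell(v)={\rm Cov}(\nabla^sx'(v),\nabla^sx'(0))$. Then $|v|^d\|G_\ell(v)-G(v)\|\to0$ as $|v|\to\infty$ and $|v|/\ell\to0$, uniformly in $L\ge\ell$.
\end{lemma}

\begin{lemma}\label{lem:cube}
Assume that $s$ is odd and $p_d$ does not divide $p$. Let $R$ be a power of two that is large enough in terms of $(d,p,s)$. Put $\delta=R^{-s-d-1}$, and assume $r/\delta\le\ell\le L$. If a dyadic cube $Q$ of side $Rr$ satisfies
\[
\|\Gamma_Q-I\|\le\delta\,,\qquad\sum_{b\subseteq Q}\eta_b^2\le\delta^2\,,
\]
then $R^{-d}\sum_{b\subseteq Q}\|T_bX_e\|_F^2\le p-\frac34$ for every unit vector $e$.
\end{lemma}

\begin{proof}
Suppose that there are counterexamples with $R\to\infty$. All other data, including $r$, may vary along the sequence. Translate $Q$ to the origin and index its blocks by $b\in\{0,\dots,R-1\}^d$. Define
\[
S_R(t)=T_b^{\sT}T_b\qquad\text{for }t\in(b+[0,1)^d)/R\,.
\]
These are uniformly bounded functions with values in the positive semidefinite matrices on $\cX$. Along a subsequence, $S_R\to S$ weak-$*$ in $L^\infty([0,1]^d)$ and the offending unit vectors converge to some $e_*$. Thus
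\begin{align}\label{eq:contra}
\int\|S(t)^{1/2}X_{e_*}\|_F^2\,\de t\ge p-\tfrac34\,.
\end{align}
We will show that the integrand is at most $p-1$ almost everywhere.

\emph{Step 1: a norm bound.} Fix unit vectors $e\in\R^d$, $a\in\R^p$, and a real $\chi\in C_c^\infty((0,1)^d)$. Put
\[
q=\frac e{r\sqrt R}\,,\qquad u(v)=\chi\Big(\frac v{Rr}\Big)e^{iq\cdot v}a\,,\qquad V=|q|^{2s}(Rr)^d\,.
\]
Both $1/(Rr)$ and $1/\ell$ are $o(|q|)$, while $r|q|\to0$. The Leibniz rule and $h_\ell\le(\lambda+\ell^{-2})^s$ give $\|u\|_H^2\le V(\int\chi^2+o(1))$. On $7b$, uniformly in $b$,
\[
\nabla^su=(i|q|)^se^{iq\cdot v_b}\big(\chi(b/R)X_ea+o(1)\big)\,.
\]
Hence $\|\tilde W_Qu\|^2=V(\int\chi^2\|S^{1/2}X_ea\|^2+o(1))$. By \eqref{eq:low}, $\|(W_Q-\tilde W_Q)u\|^2\le C\delta^2r^{d-2s}=o(V)$. Since $\|W_Qu\|^2\le(1+\delta)\|u\|_H^2$, we obtain $\int\chi^2\|S^{1/2}X_ea\|^2\le\int\chi^2$. Therefore, for almost every $t$,
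\begin{align}\label{eq:norm}
\|S(t)^{1/2}X_e\|\le1\qquad\text{for all }e\,.
\end{align}

\emph{Step 2: removing the low moments.} As operators on $H$, both $W_Q$ and $\tilde W_Q$ have norm at most $C$. For the latter, use \eqref{eq:J} and $\|\nabla^su\|\le\|u\|_H$.

The kernel of $\cP_Q$ has codimension at most $C$ in $H$. On this kernel, \eqref{eq:poincare} and \eqref{eq:low} give $\|(W_Q-\tilde W_Q)u\|\le C\delta R^s\|u\|_H$. The adjoint of $W_Q$ on $H$ is $\Sigma'W_Q^{\sT}$. Splitting $H$ into the kernel of $\cP_Q$ and its orthogonal complement, we get
\begin{align}\label{eq:split}
\tilde W_Q\Sigma'\tilde W_Q^{\sT}=W_Q\Sigma'W_Q^{\sT}+E_1+E_2\,,\qquad\|E_1\|\le CR^{-d-1}\,,\quad\|E_2\|_F\le C\,.
\end{align}
The last bound holds because $E_2$ has bounded rank and bounded norm.

\emph{Step 3: the interaction must vanish.} Fix $\tau>0$ and consider pairs with $|b-b'|\ge\tau R$. By Lemma \ref{lem:kernel}, uniformly over such pairs and over $v\in7b$, $v'\in7b'$,
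\[
G_\ell(v-v')=(Rr)^{-d}\big(G((b-b')/R)+o(1)\big)\,.
\]
A matrix with $O(r^d)$ rows and columns and entries $o((Rr)^{-d})$ has norm $o(R^{-d})$. Thus, in operator norm,
\[
\tilde W_b\Sigma'\tilde W_{b'}^{\sT}=R^{-d}\,T_b\,G((b-b')/R)\,T_{b'}^{\sT}+o(R^{-d})\,.
\]
On the other hand, $\|W_b\Sigma'W_{b'}^{\sT}\|=\|\Gamma_{bb'}\|\le\delta$. By \eqref{eq:split}, the main term above has operator norm at most $\|(E_2)_{bb'}\|_F+o(R^{-d})$. Its rank is at most $\dim\cX$. Squaring and summing,
\[
R^{-2d}\sum_{|b-b'|\ge\tau R}\big\|T_b\,G((b-b')/R)\,T_{b'}^{\sT}\big\|_F^2\le C+o(1)\,,
\]
with $C$ independent of $\tau$.

The functions $S_R(t)\otimes S_R(t')$ converge weak-$*$ to $S(t)\otimes S(t')$ on $[0,1]^{2d}$. Let $R\to\infty$ and then $\tau\to0$. Extending $S$ by zero, we find
\begin{align}\label{eq:finite}
\int_{\R^d}\frac{\Phi(w)}{|w|^{2d}}\,\de w\le C\,,\qquad
\Phi(w):=\int\Tr\big[S(t)\,G(\hat w)\,S(t+w)\,G(\hat w)\big]\de t\ge0\,,
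\end{align}
where $\hat w=w/|w|$. Translations are continuous in $L^2$. Hence $\Phi(w)-\Phi_0(\hat w)\to0$ as $w\to0$, where
\[
\Phi_0(e)=\int\|S(t)^{1/2}G(e)S(t)^{1/2}\|_F^2\,\de t
\]
is continuous in $e$. Since $|w|^{-2d}$ is not integrable at the origin in any open cone, \eqref{eq:finite} forces $\Phi_0\equiv0$. So, for almost every $t$, we have $S(t)^{1/2}G(w)S(t)^{1/2}=0$ for all $w\neq0$.

\emph{Step 4: a rank bound.} Fix such a $t$, for which \eqref{eq:norm} also holds, and put $F(e)=S(t)^{1/2}X_e$. The inverse Fourier transform of $S(t)^{1/2}\mathsf M(q)S(t)^{1/2}$ is supported at the origin. This function of $q$ is therefore a polynomial, and being bounded it is constant. Thus $F(e)F(e)^{\sT}$ does not depend on $e$, and neither does the range of $F(e)$.

If this range had dimension $p$, then $F$ would define a continuous map $S^{d-1}\to GL_p(\R)$. This map is odd because $s$ is odd, which Adams' theorem excludes. Hence $F(e)$ has rank at most $p-1$. With \eqref{eq:norm} we get $\|F(e_*)\|_F^2\le p-1$, contradicting \eqref{eq:contra}.
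\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

For $\delta\in(0,1)$, call a box \emph{bad} if $\|\Gamma_B-I\|>\delta$. A bad box has $\Psi(\Gamma_B)\ge c\delta^2$, so the fraction $\beta$ of bad boxes is at most $Cc_1M^d/\delta^2$. By \eqref{eq:eta},
\[
\langle\eta_b^2\rangle\le CM^{-2(s-\bar s+1)}+C\beta\,.
\]
For fixed $\delta$, we can make $\beta$ and $\langle\eta_b^2\rangle$ as small as we wish, by choosing first $M$ large and then $c_1$ small.

If $s$ is not an integer, take $\delta=1/2$. Since $\|T_b\|\le C$, we can choose $\theta$ so that the second term of \eqref{eq:response} contributes at most $1/4$. We then choose $M$ and $c_1$ so that the first term does too. This gives $\mathcal R(q)\le1/4$.

If $s$ is odd and $p_d$ does not divide $p$, take $R$ and $\delta$ from Lemma \ref{lem:cube}, and take $M\ge R$. The fraction of cubes of side $Rr$ that violate the hypotheses of that lemma is at most $\beta+R^d\langle\eta_b^2\rangle/\delta^2$. When this is small enough, $\langle\|T_bX_e\|_F^2\rangle\le p-2/3$ for all $e$. Choose $\theta$ so that, with the constant of \eqref{eq:response},
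\[
(1+C\theta)\big(\sqrt{p-2/3}+C\theta\big)<\sqrt{p-1/2}\,.
\]
For $M$ large and then $c_1$ small, \eqref{eq:response} gives $\mathcal R(q)\le p-1/2$.

In both cases $C_1=16M/\delta$ suffices.\qed

\section{Schemes that attain the bounds}\label{sec:constr}

\subsection{One latent field}

This construction works for all $(d,p,s)$.

\begin{lemma}\label{lem:filter}
For $1\le r\le L/4$, there is a real even trigonometric polynomial $w$, of degree at most $r$ in each variable, such that $w^2f\ge1$ on $\Lambda^*$ and $\sum_{q\in\Lambda^*}\log(w^2f)(q)\le Cn/r^d$.
\end{lemma}

Write $x=z+\tilde x$ with independent centered Gaussian summands, where $\tilde x$ has spectrum $w^{-2}$. Reveal $z$ as the only global observation. Then
\[
K=\frac p2\sum_{q\in\Lambda^*}\log(w^2f)(q)\le Cn/r^d\,.
\]
Let $A$ be the convolution with symbol $w$, and reveal the entries of $Ax$ without noise. Given $z$, they are independent Gaussians with unit variance and means $Az$. The sampler can therefore use the true kernels, so $D=0$. Since $A$ is invertible, $\hat x=x$. This completes the proof of Theorem \ref{thm:main}$(a)$.

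\subsection{The exceptional cases}

We first construct a smooth matrix symbol $A$, with $A(-q)=\overline{A(q)}$, such that
\begin{align}\label{eq:A}
A^*A=\lambda^sI_p\,,\qquad\Pi:=\lambda^{-s}AA^*\ \text{ extends smoothly to }q=0\,.
\end{align}
Note that $\Pi(q)$ is then an orthogonal projection. For even $s$, take $A=\lambda^{s/2}I_p$.

Let $s$ be odd, and let $p_d$ divide $p$. The Hurwitz-Radon theorem \cite{Rad22} provides real $p\times p$ matrices $O_1,\dots,O_d$ with $O_i^{\sT}O_j+O_j^{\sT}O_i=2\delta_{ij}I$. The square matrix $O(q)=2i\sum_j\sin(q_j/2)O_j$ satisfies $O^*O=OO^*=\lambda I$. Put
\[
A_0(q)=\begin{pmatrix}\sin(\pi\psi(q)/2)\,O(q)\\ \cos(\pi\psi(q)/2)\sqrt{\lambda(q)}\,I_p\end{pmatrix},\qquad A=\lambda^{(s-1)/2}A_0\,.
\]
The upper block vanishes near the boundary of $[-\pi,\pi]^d$, and the lower block vanishes near $0$. Hence $A_0$ is smooth and periodic. Near $0$ we have $\Pi=I_p\oplus0$, so \eqref{eq:A} holds.

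Constants may now depend on $\eps$ and $J$. Bounded values of $r$ are covered by the previous construction, so let $r$ be large. For even $s$, put $A_r=A$. For odd $s$, truncate the Fourier series of $A_0$ at radius $r/2$, subtract its value at $0$, and multiply by $\lambda^{(s-1)/2}$ to obtain $A_r$. Let $\Pi_r$ be the truncation of $\Pi$ at radius $r$. The truncation errors are $O(r^{-J})$ in $C^1$, and $A_0(0)=0$. Hence
\[
\|A_r-A\|\le\delta\lambda^{s/2}\,,\qquad\|\Pi_r-\Pi\|\le\delta\,,\qquad\text{with }\delta=Cr^{-J}\le1/4\,.
\]

As the only global observation, reveal the $p$ channel averages in Gaussian noise, at signal-to-noise ratio $1/\eps$. This observation is independent of $A_rx$, and $K=\frac p2\log(1+1/\eps)$. Next observe the increments of $Y_t=tA_rx+B_t$ for $t\le t_*=2/\eps$, on a mesh of step $\tau=t_*/n$. At $q\ne0$, the posterior precision is $\lambda^sI+t_*A_r^*A_r\succeq\eps^{-1}\lambda^sI$. The scheme is thus $\eps$-accurate.

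The covariance of $A_rx$ has symbol $\Theta=fA_rA_r^*$, with $\Theta(0)=0$ and $\|\Theta-\Pi\|\le3\delta$ elsewhere. Given the past, $A_rx$ has mean $F_tY_t$ and covariance $F_t$, where $F_t=\Theta(I+t\Theta)^{-1}$. We use the Euler sampler with the window-$r$ denoiser $\hat F_t=\Pi_r/(1+t)$. The identity
\[
F_t-\frac\Pi{1+t}=(I+t\Theta)^{-1}(\Theta-\Pi)(I+t\Pi)^{-1}
\]
gives $\|F_t-\hat F_t\|\le4\delta$ at $q\ne0$. At $q=0$ this norm is at most $2$. Each time step contributes
\[
\frac\tau2\,\E\|(F_t-\hat F_t)Y_t\|^2+\frac12\Tr\big[\tau F_t-\log(I+\tau F_t)\big]\le C\tau(n\delta^2+1)+Cn\tau^2
\]
to the loss, since the covariance of $Y_t$ has bounded norm. Summing over the $n$ time steps gives $D\le C(1+n\delta^2)$. This proves Theorem \ref{thm:main}$(b)$.

\section{On the scope of the lower bound}

\paragraph{Paths and outputs.} The theorem bounds the training loss \eqref{eq:loss}. This equals the divergence of the output for autoregression in a fixed order, but we make no such claim for other schemes. For $s=1$, for instance, window kernels can ignore the observation process and run a Gibbs sampler.

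\paragraph{Nonlinear local observations.} The kernels and the global observations are arbitrary, but the local observations must be linear with independent Gaussian noise. We do not know whether nonlinear local observations can reduce the cost below the order $n/r^d$.

\paragraph{Constants.} Lemma \ref{lem:cube} is proved by compactness, so for odd $s$ the constant $c$ is not explicit.

\appendix

\section{Analytic estimates: Omitted proofs}

\subsection{Proof of Lemma \ref{lem:BL}}

We use the following form of the subadditivity in \cite{CC09}. Let $\gamma$ be the standard Gaussian on a Euclidean space, and let $\Pi_Q$ be orthogonal projections with $\sum_Q\Pi_Q\preceq C_0I$. Then
\[
\sum_Q\KL\big((\Pi_Q)_\#\nu\,\|\,(\Pi_Q)_\#\gamma\big)\le C_0\,\KL(\nu\|\gamma)\,.
\]
Indeed, by Jensen's inequality the relative Fisher information of $(\Pi_Q)_\#\nu$ is at most $\E_\nu\|\Pi_Q\nabla\log(\de\nu/\de\gamma)\|^2$. One sums over $Q$ and integrates along the Ornstein-Uhlenbeck flow, which commutes with the projections.

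Here $\omega$ is a standard Gaussian in $H\oplus\R^N$. Let $\Pi_Q$ project on the orthogonal complement of the vectors that vanish on the coordinates in $\omega_Q$. Then $\omega_Q$ and $\Pi_Q\omega$ determine each other. Each noise coordinate belongs to $3^d$ of the $\omega_Q$. For $u\in H$, we have $\|\Pi_Qu\|_H\le\|\chi_Qu\|_H$, with the cutoffs $\chi_Q$ of Section \ref{sec:window}.

Let $\rho$ be the side of the cubes. The inequality
\[
\sum_Q\langle\chi_Qu,(1+\rho^2\Delta)^j\chi_Qu\rangle\le C\langle u,(1+\rho^2\Delta)^ju\rangle
\]
holds for $j=0$ and $j=\bar s$, by the Leibniz rule and bounded overlap. By interpolation between Hilbert spaces, it holds for $j=s$. Since
\[
h_\ell\le(\rho^{-2}+\lambda)^s\le C(\ell/\rho)^{2s}h_\ell\,,
\]
we conclude that $\sum_Q\Pi_Q\preceq C(\ell/r)^{2s}I$.\qed

\subsection{Proof of Lemma \ref{lem:kernel}}

Let $\mathsf d(q)=(e^{iq_j}-1)_{j\le d}$. The symbol $\mathsf M_\ell$ of $G_\ell$ has blocks $\mathsf d^\alpha\overline{\mathsf d^\beta}h_\ell^{-1}I_p$, for $|\alpha|=|\beta|=s$. Its derivatives of order $m$ are bounded by $C_m(|q|+1/\ell)^{-m}$.

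Use a smooth dyadic partition of unity to split $\mathsf M_\ell$ into pieces supported on $|q|+1/\ell\asymp2^{-j}$, with $1\le2^j\le\ell$. Integration by parts bounds the Fourier coefficient of the $j$-th piece at $v\in\Z^d$ by
\[
C2^{-jd}(1+2^{-j}|v|)^{-d-1}\,.
\]
The same bound holds for the inverse transforms of the dyadic pieces of $\mathsf M$ on $\R^d$, whose sum is $G(v)$.

By Poisson summation, $G_\ell(v)$ is the sum of the Fourier coefficients of $\mathsf M_\ell$ over $v+L\Z^d$. For $|v|\le L/2$, the nonzero translates contribute at most $C\sum_j2^jL^{-d-1}\le C\ell^{-d}=o(|v|^{-d})$.

Fix $A>1$. For both kernels, the pieces with $2^j/|v|\notin[1/A,A]$ contribute at most $C|v|^{-d}/A$. The remaining pieces are supported on a set of measure $O_A(|v|^{-d})$, on which $|q|\asymp_A1/|v|$. There $\mathsf M_\ell-\mathsf M\to0$ uniformly. Thus $\limsup|v|^d\|G_\ell(v)-G(v)\|\le C/A$, and $A$ is arbitrary.\qed

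\subsection{Proof of Lemma \ref{lem:filter}}

Let $A$ be a large constant. If $r<A$, take $w=(4d)^{s/2}$, for which $\sum_q\log(w^2f)\le Cn$.

Otherwise put $\rho=r/A$, define $h_\rho$ by \eqref{eq:h}, and set
\[
\beta=(1+\rho^2\lambda)^{-d}\,,\qquad w_0=h_\rho^{1/2}(1+2\beta)\,.
\]
Write $a=|q|+1/\rho$. The derivatives of $w_0$ of order $m$ are bounded by $C_ma^{s-m}$, uniformly in $\rho\ge1$. Obtain $w$ by multiplying the Fourier coefficient of $w_0$ at $v$ by $\psi(2v/r)$. Then $w$ is real and even, has degree at most $r$, and
\[
w(q)=\int_{\R^d}w_0(q-t/r)\,\varphi(t)\,\de t\,,
\]
where $\varphi$ is a fixed Schwartz function with integral one and vanishing higher moments.

Fix an integer $m\ge\max(s,2d)$. The function $t\mapsto w_0(q-t/r)$ differs from its Taylor polynomial of degree $m-1$ at $t=0$ by at most $Ca^s(|t|/(ra))^m$. For $|t|\le ra/2$ this is Taylor's theorem. For larger $|t|$, the bound holds for the function and for each Taylor term separately. Integrating against $\varphi$,
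\[
|w-w_0|\le Ca^s(ra)^{-m}\le CA^{-m}a^s(\rho a)^{-2d}\le h_\rho^{1/2}\beta\,,
\]
provided $A$ is large enough. Hence $h_\rho\le w^2\le h_\rho(1+3\beta)^2$, and in particular $w^2f\ge1$. The computation in \eqref{eq:K0} now gives
\[
\sum_{q\in\Lambda^*}\log(w^2f)\le\sum_{q\in\Lambda^*}\log(h_\rho f)+6\sum_{q\in\Lambda^*}\beta\le Cn/\rho^d=CA^d\,n/r^d\,.
\]
This proves the lemma.\qed

\end{document}
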